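# Number of priority orders preserving a lexicographic optimum in combinatorial optimization problem with Σ-MINMAX and Σ-MINMIN partial criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a combinatorial optimization problem with $m$ partial criteria of Σ-MINMAX or Σ-MINMIN type, in which all weights are perturbed independently. A solution is a lexicographic optimum if it is optimal for some priority order of the criteria, and this order may depend on the data. Let $R$ be the stability radius of this property in the maximum norm. We prove that all perturbations of norm at most $p<R$ are served by
$$\prod_{j=1}^{m-1}\min\Big\{j,\Big\lfloor \frac{R}{R-p}\Big\rfloor\Big\}$$
orders, and that this number is best possible for every $m$ and every ratio $p/R$. In particular, one fixed order retains at least half of the radius. For Σ-MINMAX criteria it retains the whole radius. We also give a formula for $R$. When the feasible solutions are listed explicitly, $R$ can be approximated within factor 2 in polynomial time, and approximation within any smaller constant factor is NP-hard.

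**Keywords:** multicriteria combinatorial optimization, sensitivity analysis, lexicographic optima, stability and accuracy radii, computational complexity.

## 1. Introduction

A decision maker who faces several objectives often ranks them and optimizes them one after another. A criterion of lower priority is then consulted only when the higher ones end in a tie. For linear criteria, any tie can be destroyed by an arbitrarily small change of data. This is not so for Σ-MINMAX and Σ-MINMIN criteria, which add only the $k$ largest or the $k$ smallest weights of a solution. Two solutions sharing these elements may stay tied on an open set of data, so the whole priority order takes part in stability analysis.

For scalar linear and bottleneck problems, Chakravarti and Wagelmans (1998) showed that the stability radius can be computed in polynomial time whenever the problem itself is polynomially solvable. Formulae for radii of the lexicographic set are known for linear criteria (Emelichev and Berdysheva, 1998), and for quadratic and some bottleneck criteria (see Emelichev and Nikulin, 2001, and the references there). Lower bounds for general criteria were given by Girlich et al. (1998), and qualitative stability conditions for MINMIN criteria by Emelichev et al. (2012).

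The closest work is Libura and Nikulin (2004), where Σ-MINMAX and Σ-MINMIN criteria are studied and lexicographic optimality is taken with respect to all permutations of the criteria. The relative error used there vanishes whenever the solution minimizes one partial criterion. The corresponding radius therefore does not detect a loss of optimality caused by a tie, and it can be arbitrarily larger than the radius of lexicographic optimality itself (see Section 5).

This model suggests a question which, to our knowledge, has not been asked. Suppose that a solution remains a lexicographic optimum under all perturbations of a given size. Does one priority order justify it throughout, and if not, how many orders are needed? The question is analogous to the comparison of static, adjustable and finitely adaptable decisions in robust optimization (Ben-Tal et al., 2004, Bertsimas and Caramanis, 2010). Here, however, the solution is fixed and the optimality principle adapts.

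We determine the worst-case number of orders exactly, for the case when all weights may change. The two types of criteria behave differently. For Σ-MINMAX criteria one order suffices below the stability radius. If Σ-MINMIN criteria are allowed, the worst-case number equals 1 below half of the radius and jumps to $2^{m-2}$ at one half (for $m\ge3$). It jumps again at $2/3,3/4,\dots$ of the radius, until it reaches $(m-1)!$.

Section 2 describes the ties which the two types of criteria can produce. Section 3 contains the bound on the number of orders, the proof that it is attained, and its counterpart for relative perturbations. In Section 4 we derive a formula for the radius and settle its approximability for explicitly listed solutions. Examples are given in Section 5.

## 2. Ties in Σ-MINMAX and Σ-MINMIN partial criteria

Let $E$ be a set of $n$ elements, and let $T$, $|T|>1$, be a family of its non-empty subsets, called solutions. Put $N_m=\{1,\dots,m\}$. The data form a positive $m\times n$ matrix $C$ with rows $c_1,\dots,c_m$. For a row $c$ and $h\subseteq E$, write $c(h)=\sum_{e\in h}c(e)$. Each partial criterion, to be minimized, has the Σ-MINMAX form
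$$f_i(c_i,t)=\max\{c_i(h):\ h\subseteq t,\ |h|=\min\{|t|,k_i\}\}\tag{1}$$
or the Σ-MINMIN form
$$f_i(c_i,t)=\min\{c_i(h):\ h\subseteq t,\ |h|=\min\{|t|,k_i\}\},\tag{2}$$
where $k_i$ is a given positive integer. Both forms may occur in one problem. A set $h$ attaining the extremum is *active* for $t$. Linear criteria are regarded as criteria (1) with $k_i=\max_{t\in T}|t|$. Let $\kappa$ be the largest $k_i$ among the criteria of form (2), with $\kappa=1$ if there are none.

An *order* is a permutation $s=(s_1,\dots,s_m)$ of $N_m$. Let $L^m(C,s)$ be the set of solutions which lexicographically minimize $(f_{s_1},\dots,f_{s_m})$, and let
$$L^m(C)=\bigcup_s L^m(C,s).$$

Fix an initial matrix $C^0$, with smallest entry $q$, and a solution $t^0\in L^m(C^0)$. For $p\in[0,q)$ put
$$\Omega_p=\{C:\ |c_i(e)-c_i^0(e)|\le p,\ i\in N_m,\ e\in E\}.$$
Thus all elements are non-stable.

Let $\nu(p)$ be the smallest size of a set of orders which contains, for every $C\in\Omega_p$, an order $s$ with $t^0\in L^m(C,s)$. If no such set exists, put $\nu(p)=\infty$. The function $\nu$ is non-decreasing and $\nu(0)=1$. We define the *stability radius* and the *fixed-order stability radius* by
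$$R=\sup\{p\in[0,q):\nu(p)<\infty\},\qquad R_1=\sup\{p\in[0,q):\nu(p)=1\}.$$

A *$p$-row* of criterion $i$ is a row within distance $p$ of $c_i^0$ in the maximum norm. A solution $t$ *wins*, *ties* or *loses* in criterion $i$ at a row $c$ if $f_i(c,t)$ is, respectively, smaller than, equal to or larger than $f_i(c,t^0)$. It is *$(i,r)$-safe* if it wins at no $r$-row of criterion $i$.

The first lemma is a special case of the description of lexicographic models by inconsistency bases in Wilson et al. (2015). We include its short proof.

**LEMMA 2.1** *We have $t^0\notin L^m(C)$ if and only if there are a non-empty set $J\subseteq N_m$ and solutions $t_j$, $j\in J$, such that at $C$ each $t_j$ wins in criterion $j$ and ties in all criteria outside $J$.*

*Proof.* Suppose that such solutions exist. For any order $s$, let $j$ be the first member of $J$ in $s$. Then $t_j$ is lexicographically better than $t^0$.

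Conversely, build an order step by step. Given the set $I$ of criteria already placed, consider the solutions which tie in all of them, and append an unused criterion in which none of these solutions wins. If all criteria are placed, then $t^0$ is optimal for the resulting order. Otherwise the process stops at some $I$, and $J=N_m\setminus I$ has the required property. ■

For a solution $t$ with $|t\cap t^0|\ge k_i$, define two numbers from the initial row $c_i^0$:

| Form | $a_i(t)$ | $b_i(t)$ |
|---|---|---|
| (1) | largest weight in $t\setminus t^0$ | $k_i$-th largest weight in $t\cap t^0$ |
| (2) | $k_i$-th smallest weight in $t\cap t^0$ | smallest weight in $t^0\setminus t$ |

Here $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. If $|t^0|\ge k_i$, let $\lambda_i(c)$ be the $k_i$-th smallest weight of $t^0$ in the row $c$.

**LEMMA 2.2** *Let $0\le p<r<q$. Suppose that $t\ne t^0$ is $(i,r)$-safe and ties at a $p$-row $c$. Then $|t\cap t^0|\ge k_i$, and*

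*(a) for form (1), $a_i(t)-b_i(t)\le 2p$;*

*(b) for form (2), $a_i(t)-p\le\lambda_i(c)\le b_i(t)+p$.*

*Proof.* Since $p<r$, no sufficiently small change of $c$ makes $t$ win. Adding a constant $\varepsilon$ to all weights changes $f_i(c,t)-f_i(c,t^0)$ by
$$\varepsilon\big(\min\{|t|,k_i\}-\min\{|t^0|,k_i\}\big).$$
Both signs of $\varepsilon$ are allowed, so the active sets of $t$ and $t^0$ have the same size.

For form (1), let $h$ be active for $t^0$. Increasing the weight of an element of $h\setminus t$ would make $t$ win, so $h\subseteq t$. For form (2), let $h$ be active for $t$. Decreasing the weight of an element of $h\setminus t^0$ would make $t$ win, so $h\subseteq t^0$.

In both cases $h\subseteq t\cap t^0$, and the tie implies that $h$ is active for both solutions. If $|h|<k_i$, then $t=h=t^0$, which is excluded. Hence $|h|=k_i$.

For form (1), every $e'\in t\setminus t^0$ satisfies
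$$c_i^0(e')-p\le c(e')\le\min_{e\in h}c(e)\le b_i(t)+p,$$
which gives (a). For form (2), we have $\lambda_i(c)=\max_{e\in h}c(e)\ge a_i(t)-p$. Moreover, every $e'\in t^0\setminus t$ satisfies $\lambda_i(c)\le c(e')\le c_i^0(e')+p$. This gives (b). ■

For a given $r$ we use two kinds of $r$-rows. The row $c^*$ equals $c_i^0+r$ on $t^0$ and $c_i^0-r$ elsewhere. This is the usual extreme perturbation, used also by Libura and Nikulin (2004). For a real number $\mu$, the row $c^\mu$ assigns to each element $e$ the point of $[c_i^0(e)-r,\,c_i^0(e)+r]$ nearest to $\mu$.

**LEMMA 2.3** *Let $0\le r<q$, let $t$ be $(i,r)$-safe, and let $|t\cap t^0|\ge k_i$.*

*(a) For form (1), if $a_i(t)-b_i(t)\le2r$, then $t$ ties at $c^*$.*

*(b) For form (2), if $a_i(t)-r\le\mu\le b_i(t)+r$, then $t$ ties at $c^\mu$.*

*Proof.* In case (a), at least $k_i$ elements of $t\cap t^0$ have weight at least $b_i(t)+r$, while all elements of $t\setminus t^0$ have weight at most $a_i(t)-r$. So $t$ has an active set contained in $t^0$, and $f_i(c^*,t)\le f_i(c^*,t^0)$.

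In case (b), at least $k_i$ elements of $t\cap t^0$ have weight at most $\mu$, while all elements of $t^0\setminus t$ have weight at least $\mu$. So $t^0$ has an active set contained in $t$, and $f_i(c^\mu,t)\le f_i(c^\mu,t^0)$.

In both cases equality follows because $t$ is safe. ■

Consequently, a few rows reproduce all ties of safe solutions, however large $T$ is.

**LEMMA 2.4** *Let $0\le p<r<q$, and let $D$ be a positive integer such that $D\ge\kappa$ or $D(r-p)\ge p$. For each criterion $i$ there is a set $W_i$ of at most $D$ $r$-rows with the following property. For every $p$-row $c$ there is $w\in W_i$ such that all $(i,r)$-safe solutions which tie at $c$ also tie at $w$.*

*Proof.* The solution $t^0$ ties at every row, so we consider only $t\ne t^0$. If $|t^0|<k_i$, then by Lemma 2.2 any single row will do. For form (1), take $W_i=\{c^*\}$ and apply Lemmas 2.2 and 2.3.

Consider form (2), and suppose that $D(r-p)\ge p$. The number $\lambda_i(c)$ lies in the interval of length $2p$ centred at $\lambda_i(c_i^0)$. Divide this interval into $D$ equal parts, and take the rows $c^\mu$ for their midpoints $\mu$. One midpoint satisfies
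$$|\mu-\lambda_i(c)|\le p/D\le r-p.$$
By Lemma 2.2, it satisfies the condition of Lemma 2.3(b) for every safe solution which ties at $c$.

Suppose now that $D\ge\kappa$. Let $\omega_1\le\dots\le\omega_{k_i}$ be the $k_i$ smallest initial weights in $t^0$, and take the rows $c^\mu$ with $\mu=\omega_j+p$. Since $\lambda_i(c)\le\omega_{k_i}+p$, we can choose the smallest such $\mu$ with $\mu\ge\lambda_i(c)$.

Let $t$ be safe and tie at $c$. By Lemma 2.2, $\mu\ge a_i(t)-p$ and $b_i(t)+p\ge\lambda_i(c)$. The number $b_i(t)$ is one of the $\omega_j$ or exceeds all of them, so the choice of $\mu$ gives $\mu\le b_i(t)+p$. Lemma 2.3(b) applies again. ■

## 3. Number of orders preserving a lexicographically optimal solution

For positive integers $m$ and $D$ put
$$\Phi(m,D)=\prod_{j=1}^{m-1}\min\{j,D\}.$$

**THEOREM 3.1** *For any problem with criteria (1) and (2), any $t^0\in L^m(C^0)$ and any $p\in[0,R)$,*
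$$\nu(p)\le\Phi(m,D),\qquad\text{where }\ D=\min\Big\{\kappa,\Big\lfloor\frac R{R-p}\Big\rfloor\Big\}.\tag{3}$$

*Proof.* Either $D=\kappa$ or $D(R-p)>p$. Hence there is $r\in(p,R)$ for which Lemma 2.4 applies. Fix the corresponding sets $W_i$.

We construct a rooted tree of depth $m-1$. A node of depth $l$ is a sequence
$$v=((i_1,w_1),\dots,(i_l,w_l))$$
of distinct criteria $i_u$ and rows $w_u\in W_{i_u}$. The root is the empty sequence. Let $T_v$ consist of the solutions which tie in criterion $i_u$ at $w_u$ for every $u\le l$.

There is an unused criterion $i(v)$ such that all members of $T_v$ are $(i(v),r)$-safe. Indeed, otherwise for each unused $j$ we could choose $t_j\in T_v$ and an $r$-row of criterion $j$ at which $t_j$ wins. Together with $w_1,\dots,w_l$, these rows would form a matrix $C\in\Omega_r$. Lemma 2.1 would give $t^0\notin L^m(C)$, contrary to $r<R$.

If $l<m-1$, the children of $v$ are obtained by appending $(i(v),w)$ with $w\in W_{i(v)}$. If $l=m-1$, the node defines the order $(i_1,\dots,i_{m-1},i(v))$.

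Let $C\in\Omega_p$. Descend from the root, choosing at each node $v$ of depth less than $m-1$ the row which Lemma 2.4 assigns to $c_{i(v)}$. We claim that at every visited node, each solution which ties at $C$ in $i_1,\dots,i_l$ belongs to $T_v$. This holds at the root. If it holds at $v$, then such a solution is $(i(v),r)$-safe. If this solution also ties at $c_{i(v)}$, it ties at the chosen row, and so belongs to the set of the chosen child. This proves the claim.

Let $s$ be the order reached. By the claim, every solution is safe in the first criterion of $s$ in which it does not tie, and therefore loses there. Thus $t^0\in L^m(C,s)$.

It remains to count the orders. There are at most $D^l$ nodes of depth $l$, and each of them fixes the first $l+1$ positions. Hence
$$\nu(p)\le D^l\,(m-1-l)!\qquad\text{for }0\le l\le m-1.$$
For $l=\max\{0,m-1-D\}$ the right-hand side equals $\Phi(m,D)$. ■

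Since $\Phi(m,D)=1$ when $D=1$ or $m\le2$, we obtain the following.

**COROLLARY 3.1** *We have $R_1\le R\le2R_1$. Moreover, $R=R_1$ if $m\le2$, or if every criterion is of type Σ-MINMAX or MINMIN (form (2) with $k_i=1$).*

The next theorem shows that (3) is attained in all cases in which its right-hand side exceeds 1.

**THEOREM 3.2** *Let $m\ge3$, $k\ge2$ and $\theta\in[1/2,1)$, and put $D=\min\{k,\lfloor1/(1-\theta)\rfloor\}$. There are a problem with $m$ Σ-MINMIN criteria, all with $k_i=D$, and a lexicographic optimum $t^0$ such that $R>0$ and $\nu(\theta R)=\Phi(m,D)$.*

We first describe a construction which will also be used in Section 4. Let $D\ge2$, and let $E$ be the union of disjoint blocks $E_1,\dots,E_m$. Each block has its own elements $x_j,y_j,z_j$, $j\in N_D$. All criteria have form (2) with $k_i=D$. In row $i$, the elements of $E_i$ have weights
$$c_i^0(z_j)=2D,\qquad c_i^0(x_j)=4D+2j,\qquad c_i^0(y_j)=6D+2j-2,$$
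and all other elements have weight $10D$. Thus $q=2D$.

The solution $t^0$ consists of the elements $x_j$ and $y_j$ of all blocks. Every solution $t$ will have at least $D$ elements. Its *trace* $t\cap E_i$ on each block will be one of the sets
$$t^0\cap E_i,\qquad \emptyset,\qquad Z=\{z_1,\dots,z_D\},\qquad H_j=(\{x_1,\dots,x_D\}\setminus\{x_j\})\cup\{y_j\}.$$

**LEMMA 3.1** *Let $c$ be an $r$-row of criterion $i$, where $r<D$. Whether a solution wins, ties or loses at $c$ depends only on its trace on $E_i$. Moreover:*

*(a) the trace $t^0\cap E_i$ ties, $Z$ wins, $\emptyset$ loses, and no $H_j$ wins;*

*(b) at most one of the traces $H_j$ ties, and none does if $r<D-1$.*

*For each $j$ there is a $(D-1)$-row at which $H_j$ ties.*

*Proof.* In the row $c$, the elements $z_j$ of $E_i$ have weights below $3D$, and the elements $x_j,y_j$ have weights in $(3D,9D)$. Elements outside $E_i$ have weights above $9D$. This gives the first assertion and (a). It also shows that $H_j$ ties exactly when it is active for $t^0$.

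If $H_j$ is active for $t^0$, then $c(y_j)\le c(x_j)$, which requires $r\ge D-1$. If both $H_j$ and $H_l$ are active, with $j<l$, then $c(y_l)\le c(x_l)\le c(x_j)$. This is impossible, because $c_i^0(y_l)-c_i^0(x_j)\ge2D>2r$.

Finally, the largest initial weight in $H_j$ is $c_i^0(y_j)$, and the smallest in $t^0\setminus H_j$ is $c_i^0(x_j)$. They differ by $2(D-1)$. Lowering the weights in $H_j$ by $D-1$ and raising all others by $D-1$ makes $H_j$ active for $t^0$. ■

*Proof of Theorem 3.2.* Consider all integer sequences $v=(j_1,\dots,j_l)$ with $0\le l\le m-1$ and $1\le j_u\le\min\{D,m-u\}$. Such a sequence determines criteria $i_1,\dots,i_{l+1}$ as follows: $i_1=1$, and $i_{u+1}$ is the $j_u$-th smallest member of $N_m\setminus\{i_1,\dots,i_u\}$. Let $t_v$ have

- trace $H_{j_u}$ on $E_{i_u}$, for $u\le l$;
- trace $\emptyset$ on $E_{i_{l+1}}$;
- trace $Z$ on all other blocks.

Then $|t_v|=(m-1)D$. Let $T$ consist of $t^0$ and all the solutions $t_v$.

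We first show that $R\ge D$. Let $C\in\Omega_r$ with $r<D$. Call a sequence *good* if $H_{j_u}$ ties in criterion $i_u$ for each of its terms. By Lemma 3.1(b), all good sequences are prefixes of a single longest good sequence $v$. Let $s$ be any order which begins with the criteria determined by $v$.

Take any sequence $v'$, and let $d$ be the length of the longest common prefix of $v'$ and $v$. The solution $t_{v'}$ ties in $s_1,\dots,s_d$. If $v'$ has length $d$, the trace of $t_{v'}$ on $E_{s_{d+1}}$ is empty. Otherwise this trace is a set $H_j$ which does not tie, since the prefix of $v'$ of length $d+1$ is not good. In both cases $t_{v'}$ loses in $s_{d+1}$. Hence $t^0\in L^m(C,s)$. In particular, $t^0\in L^m(C^0)$ and $R\ge D$.

Now let $v$ have length $m-1$. By Lemma 3.1, it is good for some $C\in\Omega_{D-1}$. Suppose that $t^0\in L^m(C,s)$ and that $s$ begins with $i_1,\dots,i_d$, where $0\le d<m$. The solution corresponding to the prefix of $v$ of length $d$ ties in these criteria. It wins in all remaining criteria except $i_{d+1}$. Therefore $s_{d+1}=i_{d+1}$, and by induction $s=(i_1,\dots,i_m)$.

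There are $\Phi(m,D)$ sequences of length $m-1$, and they determine distinct orders. Thus $\nu(D-1)\ge\Phi(m,D)$. Since $\theta\ge1-1/D$, we have $\theta R\ge D-1$, and so $\nu(\theta R)\ge\Phi(m,D)$. Theorem 3.1 gives the reverse inequality. ■

We turn to relative perturbations. For $\delta\in[0,1)$ let
$$\Theta_\delta=\{C:\ |c_i(e)-c_i^0(e)|\le\delta c_i^0(e),\ i\in N_m,\ e\in E\}.$$
Define $\nu^A(\delta)$ and the *accuracy radii* $R^A$ and $R_1^A$ as before, with $\Theta_\delta$ in place of $\Omega_p$. Put $\psi(\delta)=\frac12\ln\frac{1+\delta}{1-\delta}$ and $\psi(1)=\infty$.

**THEOREM 3.3** *Let $0\le\delta<R^A$ and $\theta=\psi(\delta)/\psi(R^A)$. Then*
$$\nu^A(\delta)\le\Phi\big(m,\min\{\kappa,\lfloor1/(1-\theta)\rfloor\}\big),$$
*and this bound is attained for the parameters of Theorem 3.2. In particular,*
$$R_1^A\le R^A\le\frac{2R_1^A}{1+(R_1^A)^2}.$$

*Proof.* Let $\delta<\gamma<R^A$. The set $\Theta_\delta$ lies in the interior of $\Theta_\gamma$, so the proof of Lemma 2.2 again yields a common active set. Its two conclusions become
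$$(1-\delta)a_i(t)\le(1+\delta)b_i(t)\quad\text{and}\quad(1-\delta)a_i(t)\le\lambda_i(c)\le(1+\delta)b_i(t).$$
Define $c^*$ and $c^\mu$ using the intervals $[(1-\gamma)c_i^0(e),(1+\gamma)c_i^0(e)]$. The proof of Lemma 2.3 then applies under the same inequalities, with $\gamma$ in place of $\delta$ and $\mu$ in place of $\lambda_i(c)$.

For form (1) one row suffices. For form (2), the $k_i$ values $\mu=(1+\delta)\omega_j$ suffice, as in Lemma 2.4. Also, a value $\mu$ serves the row $c$ whenever
$$\frac{1-\gamma}{1-\delta}\,\lambda_i(c)\le\mu\le\frac{1+\gamma}{1+\delta}\,\lambda_i(c).$$
So each $\mu$ covers an interval of values of $\ln\lambda_i(c)$ of length $2\psi(\gamma)-2\psi(\delta)$, while all these values lie in an interval of length $2\psi(\delta)$. Hence Lemma 2.4 holds if $D\ge\kappa$ or $D(\psi(\gamma)-\psi(\delta))\ge\psi(\delta)$.

The proof of Theorem 3.1 now gives the bound. Taking $\theta<1/2$ gives $\psi(R^A)\le2\psi(R_1^A)$, which is the stated inequality between the radii.

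To attain the bound, replace each initial weight in the construction for Theorem 3.2 by its exponential. A row $c$ is allowed in $\Theta_\delta$ exactly when $\ln c-\frac12\ln(1-\delta^2)$ is within distance $\psi(\delta)$ of the original row. The proof of Lemma 3.1 uses only comparisons of single weights, which this transformation preserves. Hence $\psi(R^A)\ge D$, and $\nu^A(\delta)\ge\Phi(m,D)$ whenever $\psi(\delta)\ge D-1$.

The solution corresponding to the empty sequence is disjoint from $t^0$, so it can win in all criteria when $\delta$ is close to 1. Thus $R^A<1$, and we can take $\delta$ with $\psi(\delta)=\theta\psi(R^A)\ge D-1$. ■

## 4. Calculating the stability radii of a lexicographically optimal solution

For $t\ne t^0$ let
$$\rho_i(t)=\sup\{r\in[0,q):\ t\text{ is }(i,r)\text{-safe}\},$$
with $\rho_i(t)=0$ if there is no such $r$. Write $x^+=\max\{x,0\}$. For a non-empty set $U\subseteq T\setminus\{t^0\}$, put $\tau_i(U)=\infty$ if $|t\cap t^0|<k_i$ for some $t\in U$. Otherwise put
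$$\tau_i(U)=\begin{cases}\frac12\max\limits_{t\in U}\,(a_i(t)-b_i(t))^+&\text{for form (1)},\\[2mm] \frac12\Big(\max\limits_{t\in U}a_i(t)-\min\limits_{t\in U}b_i(t)\Big)^+&\text{for form (2)}.\end{cases}$$

**THEOREM 4.1** *For any $t^0\in L^m(C^0)$,*
$$R=\min_{\emptyset\ne J\subseteq N_m}\ \min_{(t_j)_{j\in J}}\ \max\Big\{\max_{j\in J}\rho_j(t_j),\ \max_{i\notin J}\tau_i(\{t_j:j\in J\})\Big\},\tag{4}$$
*where the $t_j$ range over $T\setminus\{t^0\}$ and need not be distinct.*

*Proof.* Denote the right-hand side by $R'$. The choice $J=N_m$ shows that $R'\le q$.

Let $R'<r<q$, and let $J$ and $U=\{t_j:j\in J\}$ attain the minimum. Let $J'\supseteq J$ be the set of criteria $i$ for which some member of $U$ is not $(i,r)$-safe. For $i\in J'$, choose an $r$-row at which such a member wins. For $i\notin J'$, we have $\tau_i(U)\le r$, so Lemma 2.3 gives an $r$-row at which all members of $U$ tie. For form (2), take $\mu=\max_{t\in U}a_i(t)-r$. By Lemma 2.1, $R\le r$. Hence $R\le R'$, which is also true when $R'=q$.

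Conversely, let $C\in\Omega_p$ and $t^0\notin L^m(C)$. Take $J$ and $U=\{t_j:j\in J\}$ from Lemma 2.1. Let $J'\supseteq J$ be the set of criteria $i$ such that $\rho_i(t)\le p$ for some $t\in U$, and select one such $t$ for each $i\in J'$.

For $i\notin J'$, all members of $U$ tie at $c_i$ and are $(i,r)$-safe for some $r\in(p,q)$. Lemma 2.2 gives $\tau_i(U)\le p$. Passing to the subset of selected solutions does not increase $\tau_i$, so $R'\le p$. Hence $R'\le R$. ■

The radius $R_L^S(t^0,E)$ of Libura and Nikulin (2004) is, by its definition, the supremum of those $p$ for which $t^0$ minimizes at least one criterion at every $C\in\Omega_p$. Since the rows vary independently, it equals $\max_i\min_{t\ne t^0}\rho_i(t)$. This is the term $J=N_m$ of (4). The other terms account for ties.

**THEOREM 4.2** *Suppose that $T$ is given as a list and $C^0$ is rational.*

*(a) The radius $R_1$ can be computed in polynomial time. Hence $R$ can be approximated within factor 2 in polynomial time.*

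*(b) The radius $R$ can be computed in polynomial time if $\kappa=1$ or if $m$ is fixed.*

*(c) For any integer $D\ge1$, a number in $[R,(1+1/D)R]$ can be computed in time $(D+1)^m$ times a polynomial in the input size and $\log D$.*

*Proof.* We first compute $\rho_i(t)$. Partition $E$ into $t\cap t^0$, $t\setminus t^0$, $t^0\setminus t$ and the rest, and sort each class by initial weights. Permuting the weights of a row $c$ within a class changes neither $f_i(c,t)$ nor $f_i(c,t^0)$. Arranging them in the initial order does not increase the distance from $c_i^0$. So it suffices to consider rows sorted in this way.

On such rows, both criterion values are maxima, or both are minima, of at most $k_i+1$ linear forms. These forms are indexed by the number of elements taken from $t\cap t^0$. Consider the pairs $(c,r)$ for which $c$ is a sorted $r$-row at which $t$ wins. They form a union of at most $k_i+1$ sets, each given by polynomially many linear inequalities, some of them strict. Linear programming tests each set for emptiness and finds the infimum of $r$ over it. The smallest of these infima and $q$ is $\rho_i(t)$.

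(a) Put $\sigma_i(t)=\min\{\rho_i(t),\tau_i(\{t\})\}$. Let $p\in[0,q)$ differ from all the numbers $\rho_i(t)$ and $\tau_i(\{t\})$. Then $t$ wins at some $p$-row exactly when $p>\rho_i(t)$. By Lemmas 2.2 and 2.3, it wins or ties at some $p$-row exactly when $p>\sigma_i(t)$.

An order $s$ fails somewhere in $\Omega_p$ exactly when some $t$ can win in some criterion $s_l$ and can win or tie in each preceding one. Therefore
$$R_1=\max_s\min_{l\in N_m}g(\{s_1,\dots,s_{l-1}\},s_l),$$
where
$$g(I,j)=\min_{t\ne t^0}\max\Big\{\rho_j(t),\max_{i\in I}\sigma_i(t)\Big\}.$$

The function $g$ is non-decreasing in $I$, so a greedy rule of the kind used by Lawler (1973) applies. Given the set $I$ of criteria already placed, append $j\notin I$ maximizing $g(I,j)$. To see that this is optimal, let $j'$ be the first criterion of an optimal order which is not in $I$. All its predecessors belong to $I$, so $g(I,j)\ge g(I,j')\ge R_1$. The approximation guarantee follows from Corollary 3.1.

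(b) If $\kappa=1$, then $R=R_1$. For fixed $m$, formula (4) has polynomially many terms.

(c) For form (2), $|t\cap t^0|\ge k_i$ and $d\in N_D$, put $\lambda=\lambda_i(c_i^0)$ and
$$\tau_i^d(t)=\frac{D+1}2\max\Big\{\frac{a_i(t)-\lambda}{d},\ \frac{\lambda-b_i(t)}{D+1-d}\Big\}.$$
In the other cases put $\tau_i^d(t)=\tau_i(\{t\})$. We claim that
$$\tau_i(U)\le\min_{d\in N_D}\max_{t\in U}\tau_i^d(t)\le(1+1/D)\,\tau_i(U).\tag{5}$$

Only form (2) with finite $\tau_i(U)$ needs proof. Let
$$\alpha=\max_{t\in U}a_i(t)-\lambda\ge0,\qquad \beta=\Big(\lambda-\min_{t\in U}b_i(t)\Big)^+.$$
Since $a_i(t)>\lambda$ implies $b_i(t)\le\lambda$, we have $2\tau_i(U)=\alpha+\beta$. The number $\max\{\alpha/d,\ \beta/(D+1-d)\}$ is always at least $(\alpha+\beta)/(D+1)$. If $\alpha+\beta>0$, it is at most $(\alpha+\beta)/D$ for $d=\max\{1,\lceil D\alpha/(\alpha+\beta)\rceil\}$. If $\alpha+\beta=0$, it is zero. This proves (5).

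Substitute the middle term of (5) for $\tau_i$ in (4). Once $J$ and the indices $d_i$, $i\notin J$, are fixed, the solutions $t_j$ can be chosen independently. The resulting value is
$$\max_{j\in J}\ \min_{t\ne t^0}\ \max\Big\{\rho_j(t),\max_{i\notin J}\tau_i^{d_i}(t)\Big\}.$$
It remains to minimize over fewer than $(D+1)^m$ choices of $J$ and $(d_i)$. ■

The factor 2 in part (a) is best possible.

**THEOREM 4.3** *It is NP-hard to distinguish $R=1$ from $R\ge2$, even if $T$ is given as a list and all criteria are Σ-MINMIN with $k_i=2$. Hence, unless P = NP, no polynomial algorithm approximates $R$ within a constant factor smaller than 2 when $m$ is part of the input.*

*Proof.* Given a non-empty 3-SAT formula, use the construction of Section 3 with $D=2$. Take one criterion for each variable and one for each clause. For each occurrence of a literal in a clause, add to $T$ a solution with the following traces:

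- $H_1$ on the block of its variable if the literal is positive, and $H_2$ if it is negated;
- the trace of $t^0$ on the blocks of the other variables;
- $Z$ on the block of its clause;
- $\emptyset$ on the blocks of the other clauses.

Together with $t^0$, these solutions give an instance of polynomial size. We apply Lemma 3.1 throughout.

If $p<1$, every added solution loses in the criterion of its variable and ties in those of the other variables. Any order which begins with the variables therefore serves $\Omega_p$. Thus $t^0\in L^m(C^0)$ and $R\ge1$.

Suppose that the formula has a satisfying assignment. Choose $C\in\Omega_1$ at which $H_1$ ties for the true variables and $H_2$ ties for the false ones. For each clause, select the solution of one of its true literals. This solution ties in all variable criteria and wins in the criterion of its clause. Lemma 2.1 gives $t^0\notin L^m(C)$, so $R=1$.

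Suppose that the formula is unsatisfiable, and let $C\in\Omega_p$ with $p<2$. Declare a variable true exactly when $H_1$ ties in its criterion. Then the solution of each false literal loses in the criterion of its variable. Some clause has only false literals. Take an order which begins with all variables, followed by this clause.

No solution wins in a variable criterion. The solutions of the chosen clause lose in one of these criteria, and all other added solutions lose in the criterion of the chosen clause. Hence $t^0\in L^m(C)$, and $R\ge2$. ■

## 5. Examples

The factor 2 already occurs in the traveling salesman problem on $K_4$, the family used by Libura and Nikulin (2004). The Hamiltonian cycles are
$$t_1=\{e_1,e_2,e_5,e_6\},\quad t_2=\{e_1,e_3,e_4,e_6\},\quad t_3=\{e_2,e_3,e_4,e_5\}.$$
Let the first criterion be Σ-MINMIN with $k_1=2$, and let the other two be linear. For $M\ge4$ take $t^0=t_1$ and
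$$C^0=\begin{bmatrix}M-1&M&2M&2M&M&M+1\\ M&3M&2M&2M&3M&M\\ 3M&M&2M&2M&M&3M\end{bmatrix}.$$

For $p<M/2$, the cycle $t_2$ wins in criterion 2 and loses in criterion 3, while $t_3$ does the opposite. Neither wins in criterion 1, so a suitable order must start with this criterion. We have
$$\tau_1(\{t_2\})=\tau_1(\{t_3\})=\tfrac12,\qquad\tau_1(\{t_2,t_3\})=1.$$
A tie with $t_2$ forces the order $(1,3,2)$, and a tie with $t_3$ forces $(1,2,3)$. At $p=1$, all four edges of $t_1$ can have weight $M$ in the first row. Then both cycles tie and no order is suitable. Thus
$$\nu(p)=\begin{cases}1&\text{if }p\in[0,\frac12),\\ 2&\text{if }p\in[\frac12,1),\\ \infty&\text{if }p\in[1,q),\end{cases}\qquad R_1=\tfrac12,\quad R=1.$$

The cycle $t_1$ minimizes criterion 1 throughout $\Omega_p$ exactly when $p\le M/2$. Hence $R_L^S(t_1,E)=M/2$, which can be arbitrarily larger than $R$. The expression for $R_L^S$ in Theorem 3.2 of Libura and Nikulin (2004) gives $1/4$ here, so it is not exact for these criteria. We have not used it.

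The assumption that all weights may change is essential. Suppose that in this example only the weights of $e_2$ and $e_5$ are perturbed. In criterion 1, the cycle $t_2$ ties when both weights are at least $M+1$, and $t_3$ ties when both are at most $M-1$. Each tie is possible at $p=1$, but they cannot occur together. The fixed-order radius is then 1, whereas lexicographic optimality persists for all $p<M/2$.

Finally, consider problems with six criteria and unrestricted $k_i$. By Theorems 3.1 and 3.2, the worst-case number of orders is as follows.

| $p/R$ | $[0,\frac12)$ | $[\frac12,\frac23)$ | $[\frac23,\frac34)$ | $[\frac34,\frac45)$ | $[\frac45,1)$ |
|---|---|---|---|---|---|
| Σ-MINMAX criteria | 1 | 1 | 1 | 1 | 1 |
| Σ-MINMIN criteria allowed | 1 | 16 | 54 | 96 | 120 |

## 6. Conclusions

When all weights are uncertain, revising priorities after the data are known can at most double the stability radius of a lexicographic optimum. It gives no gain for Σ-MINMAX criteria. For Σ-MINMIN criteria the factor 2 is attained, and the worst-case number of orders needed at every intermediate perturbation size is given by (3). The same factor is the threshold of polynomial approximability for explicitly listed solutions, unless P = NP.

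The bounds on the number of orders and formula (4) hold for arbitrary families of solutions, whereas the algorithms require a list. Their extension to implicitly given families, such as paths or spanning trees, remains open.
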